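# The Cost of One Wrong Step in Restless Markov Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless Markov bandits, where $K$ independent Markov chains move regardless of what the learner does and only the pulled arm is observed. We ask how much total reward can be lost by pulling a wrong arm once and playing optimally afterwards. The answer is $K^{(1-o(1))K}$. The loss never exceeds $K\cdot K!+1$, whatever the state spaces, diameters and mixing times are. It can exceed $(cK/\log K)^K$, although the mistake has no effect on any arm. For the lower bound we make independent arms act as the verifier of an interactive proof. We also obtain regret bounds for finite classes of models that involve no parameter of the chains, and show that superexponential dependence on $K$ is unavoidable in such bounds.

## 1 Introduction

In a restless Markov bandit, each of $K$ arms carries a Markov chain that makes one transition per time step. The learner pulls one arm per step, sees its state, and collects a reward depending on that state. The chains are independent of each other and take no notice of the learner. A standard application is a radio that can sense one of several channels at a time. Ortner, Ryabko, Auer and Munos [12] stressed that good policies in this model switch arms in response to what they see. They proved $\tilde O(\sqrt T)$ regret against the optimal policy by treating the problem as a Markov decision process (MDP).

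In a general MDP a single mistake can be expensive, because it may lead to a state from which it takes long to return. This is why regret bounds involve the diameter [8]. In the remark after their Theorem 3, Ortner et al. observe that this reason seems to be absent in a restless bandit, where no action moves any chain. They raise the point as a doubt about their regret bound. We turn it into a question about the model: *what does one wrong step cost?* The learner loses one reward and one observation, and any later pull of the same arm gives her a more recent observation. One might therefore expect a constant, or perhaps the $K$ steps needed to look at every arm.

The available estimates depend on the chains. Lemma 1 of [12] bounds the diameter of an aggregated MDP in terms of the mixing times and the product of the arms' diameters. Wang, Huang and Lui [14] bound differences of optimal values in terms of the number of states and a spectral gap. Both estimates are unbounded already for two arms. Jung and Tewari [9] avoid the issue by resetting the system after each episode. Closest in spirit is the work of Feige, Koren and Tennenholtz [6] on adversarial bandits, where a learner who deviates from a reference policy loses track of its internal state and has to guess it. Their bounds depend on the number of internal states, and their reference policies are prescribed. In our question the reference policy must be optimal for independent arms. We know of no earlier upper bound on the cost in terms of $K$ alone, and of no superpolynomial lower bound.

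Here we show that the worst-case cost is finite for every $K$, and that its logarithm is asymptotic to $K\log K$. The upper bound comes from a short randomized procedure for catching up with any policy. The lower bound is the main result. We construct arms that reward the learner for repeatedly proving that she has not missed an observation. The proof system is the circuit protocol of Goldwasser, Kalai and Rothblum [7], which rests on the sum-check protocol [10]. That such protocols extend to inputs split among parties was observed by Aaronson and Wigderson [1]. Computations have been embedded in restless bandits before, to prove PSPACE-hardness [13], but there the actions influence the arms. Our arms cannot even tell whether they have been pulled, so the verifier's memory has to be stored in the times at which the learner last saw them. No complexity assumption is used.

## 2 Preliminaries

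There are $K$ arms. Arm $j$ is a Markov chain $X_j(t)$ on a finite state space, and the chains are independent. Pulling arm $j$ at step $t$ reveals $X_j(t)$ and gives a reward in $[0,1]$, drawn from a distribution that depends only on this state and has mean $r_j(X_j(t))$.

As in [12], the learner's information is summarized by a state $x=(s_j,n_j)_{j=1}^K$. Here arm $j$ was last pulled $n_j$ steps ago and was then in state $s_j$. The $n_j$ are distinct and the smallest is $1$. Let $V_T(x)$ be the largest expected total reward in $T$ steps from $x$, when all parameters are known. Let $Q_T(x,a)$ be the same quantity when the first pull has to be $a$. The *cost* of $a$ is $V_T(x)-Q_T(x,a)$, and we study

$$\Gamma(K):=\sup\big(V_T(x)-Q_T(x,a)\big).$$

The supremum is over all $K$-armed bandits and all $T$, $x$ and $a$. Note that we compare two actions in the same state. Differences $V_T(x)-V_T(x')$ between states are unbounded even for one arm.

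The *regret* of a learning algorithm started in $x$ is $V_T(x)$ minus its expected total reward. The *mixing time* of an arm is the first time at which its law is within $1/4$ of the stationary law in $\ell_1$, from every initial state. We write $\log$ for the binary logarithm.

**Filling in the Past.** Suppose the transition matrices are known. After pulling an arm, the learner can sample the states it passed through since her previous pull, from their conditional law given the two observed endpoints. Given everything she has seen or sampled before, the resulting segment has the law of the chain started at the earlier endpoint. By induction over time, her actions and rewards have the same law as if the true segment had been disclosed. We may thus assume that *a pull reveals the whole past of the arm*.

**Ghosts.** Fix a deterministic policy that depends on the observed states. Borrowing the word from [6], its *ghost* is an imaginary player who follows the policy from $x$, on the same trajectories as the learner. The learner is *synchronized* if, for each arm, her last pull is at least as recent as the ghost's. She can check this by simulating the ghost, since the simulation reaches the present exactly when she is synchronized. From then on she can copy the ghost's pulls, and she stays synchronized.

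## 3 Examples

The following examples show when catching up is easy, why it can be hard, and what is still missing for a lower bound.

*Example 1.* After a wrong step, the learner can trail the ghost by pulling at step $t$ the arm that it pulled at step $t-1$. This shows her what the ghost saw, and hence what it does at step $t$. She is synchronized as soon as the ghost pulls an arm twice in a row. For the two slowly switching channels in Example 1 of [12], this happens whenever the ghost finds an available channel. A mistake can be expensive only if the optimal policy has no step to spare for a long time.

*Example 2.* Two groups of $K/2$ arms take turns in phases of $K/2$ steps. At every step, every arm draws a long random key. In each phase the ghost pulls each arm of the current group once, and notes the key drawn at the moment of the pull. The sum of these keys determines its order of pulls in the next phase. This is a form of pointer chasing [11].

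To see all these keys by the end of a phase, one has to use exactly the ghost's order. A learner who has missed a key can go back for it, and then she misses a new one. Otherwise she has to guess among $(K/2)!$ orders.

Example 2 is not yet a lower bound, because nothing makes the ghost's order better than any other. An arm cannot pay for being pulled at the right time, since the right time depends on the other arms. Our main task is to make the arms jointly penalize a learner who invents the missing key and carries on.

## 4 Main Results

**Theorem 1.** *For every $K$ we have $\Gamma(K)\le K\cdot K!+1$. There is a constant $c>0$ such that $\Gamma(K)\ge(cK/\log K)^K$ for all sufficiently large $K$. In particular, $\log\Gamma(K)\sim K\log K$.*

The lower bound follows from a more precise statement.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $K$ be sufficiently large and*

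$$K^5\le T\le(c_0K/\log K)^K.$$

*Then there are $K$ irreducible aperiodic arms with mixing times at most $2T$, and a state $x$ in which every arm but one has cost at least $T/K^8$. This holds for the horizon $T$ and for every longer horizon.*

The same ideas give upper and lower bounds for learning.

**Theorem 3.** *Suppose the true bandit is one of $N\ge2$ given candidates with a common initial state $x$. Then the regret of Algorithm 2 (Section 5) is at most*

$$5\,\big(K\cdot K!\cdot N\ln N\big)^{1/3}\,T^{2/3}.$$

**Theorem 4.** *For $K$ and $T$ as in Theorem 2, there are two bandits that differ only in the rewards of one arm, such that every algorithm has regret at least $T/(2K^8)$ on one of them.*

*Remark 1.* Consider the horizon from which on an average regret of $K^{-9}$ per step can be guaranteed for every pair of candidates. By Theorems 3 and 4, this horizon is $K^{(1+o(1))K}$. In particular, no bound of the form $2^{O(K)}T^{1-\gamma}$ with fixed $\gamma>0$ is possible, even for $N=2$.

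*Remark 2.* The arms in Theorems 2 and 4 have up to $2^{O(TK\log K)}$ states. These theorems therefore do not exclude bounds that are polynomial in $K$ and the number of states.

## 5 Constructing the Algorithm

**Algorithm 1 (catching up with a ghost).**

1. While not synchronized, pull all $K$ arms once, in a fresh uniformly random order.
2. Once synchronized, copy the ghost.

**Lemma 1.** *Started at any time, Algorithm 1 spends at most $K\cdot K!$ steps in its first stage in expectation.*

*Proof.* Condition on the trajectories of all arms. This fixes the ghost's pulls, which we extend arbitrarily beyond the horizon. Consider a round occupying steps $t+1,\dots,t+K$. List the arms by the time of the ghost's last pull up to step $t+K$, oldest first. The ghost last pulled the $i$-th arm of this list no later than step $t+i$, since it pulled $K-i$ other arms afterwards. If the round uses the order of this list, the learner is therefore synchronized at its end. Each round succeeds with conditional probability at least $1/K!$. ∎

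For learning we combine Algorithm 1 with Exp3 [3], run on episodes as in [2]. We use the following guarantee [4, Theorem 3.1]. Suppose there are $N$ actions and $n$ rounds, with gains in $[0,1]$ that may depend on the earlier choices. Then Exp3 can be tuned so that its expected total gain is within $\sqrt{2nN\ln N}$ of the expected total gain of each action.

**Algorithm 2 (learning among $N$ candidates).**

1. Set $H:=K\cdot K!$ and $L_0:=(H^2T/(N\ln N))^{1/3}$. Divide time into episodes of length $L:=\lceil L_0\rceil$.
2. For each candidate, fix an optimal $T$-step policy from $x$. After every pull, fill in the past separately for each candidate, using its transition matrices.
3. In each episode, let Exp3 select a candidate, and run Algorithm 1 for that candidate's ghost. If the observations are impossible under the candidate, pull arm 1 instead. Report the episode's reward, divided by $L$, to Exp3.

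## 6 Constructing the Hard Bandit

Each arm will make independent random *tosses* at prescribed steps. Its state at step $t$ consists of $t$ and all its tosses up to and including step $t$. Its reward is a deterministic function of this state. Throughout, $K$ is sufficiently large.

### Tests

We first put interactive proofs into a form that arms can enforce. Representing consistency by pairwise conflicts is familiar from [5].

**Definition 1.** A *test of width $w$* is a finite sequence of *nodes*, each with two or four *options*, together with a set of pairs of options called *conflicts*. Any two options of the same node are in conflict. Conflicts occur only between nodes at distance at most $w$.

Some nodes are *announcements*. An announcement has options $0$ and $1$ and is made by a specified arm, which may first toss a fresh *coin*, that is, a uniform element of a finite set. One of the two options is *prescribed*, as a function of the tosses this arm has made so far.

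A player selects one option at each node, in order, without knowing the coins of later nodes. She *wins* if she selects all prescribed options and no two options in conflict. The first node has options $0$ and $1$ and is not an announcement. Her selection there is her *claim*.

**Lemma 2.** *Let $f$ be the output of a circuit with an input layer and $d$ further layers, each with $2^\ell$ entries. Let every entry outside the input layer be the NAND of two entries of the previous layer. Suppose each input is held by one arm, meaning that it is a function of tosses made by this arm before the test. Then there is a test of width $w=O(\log^3(\ell(d+K)))$ with $O(\ell(d+K)w)$ nodes such that:*

1. *A player who claims $f$, and who learns at each announcement all tosses made so far by the announcing arm, can always win.*
2. *For every player, the probability of winning with a claim different from $f$ is at most $1/8$.*

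*Apart from the prescribed options, the test depends only on $K$, $d$ and $\ell$. The options prescribed by an arm depend only on the wiring, its own inputs and its own coins.*

The proof is given in the appendix.

### Phases and Keys

Set

$$p:=\lceil\log K\rceil,\qquad \nu:=\Big\lfloor\frac K{p+2}\Big\rfloor,\qquad m:=\lfloor\log \nu!\rfloor,\qquad M:=pm.$$

We have $p\nu=K-O(K/\log K)$ and $m\ge\nu\log(\nu/e)-1$. Hence

$$K\log(K/\log K)-O(K)\le M\le K\log K.$$

We choose $c_0$ so that the assumption of Theorem 2 implies $T\le2^M/8$.

Time is divided into *phases*. Phase $k$ has two disjoint sets of arms $E_k$ and $C_k$, with $|C_k|=\nu$. It consists of a *block* of $|E_k|$ steps, followed by $\nu$ *chase steps*. The set $E_k$ is nonempty exactly when $k$ is a multiple of $p+1$, and from now on "block" means a nonempty block. With $A_k:=E_k\cup C_k$, we will ensure that

$$A_k\cap A_{k'}=\varnothing\qquad\text{whenever }0<|k-k'|\le p. \tag{1}$$

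A *key* is a uniform element of $\{0,1\}^M$. Each arm of $E_k$ tosses a key at the first step of phase $k$. Each arm of $C_k$ tosses a key at every chase step of the phase.

We define strings $h_k\in\{0,1\}^M$, starting from a fixed $h_1$. View $h_k$ as $p$ words of $m$ bits, indexed by the residues modulo $p$. Let $\omega_k$ be its word with index $k\bmod p$. Through a fixed injection, $\omega_k$ determines an ordering $j_1,\dots,j_\nu$ of $C_k$. The *relevant* keys of phase $k$ are those of $E_k$ and, for each $i$, the key tossed by $j_i$ at the $i$-th chase step. Put

$$h_{k+1}:=h_k\oplus\bigoplus(\text{relevant keys of phase }k).$$

The learner is *on track* in phase $k$ if she pulls each arm of $E_k$ once during the block, in any order, and then pulls $j_1,\dots,j_\nu$ in this order. She will play the tests through her order of pulls inside the blocks, which has no influence on the strings $h_k$.

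### The Statement to Be Tested

A test whose first block lies in phase $\kappa$ concerns the first bit $f$ of $\omega_\kappa$. This bit has a shallow circuit. The inputs are the key bits of the earlier phases and their negations, together with the constants $0,1$ and the bits of $h_1$ and their negations. The constants and $h_1$ are held by arm 1.

For each $k<\kappa$, compute the table of the map $h_k\mapsto h_{k+1}$. It has $2^M$ entries, and each bit of an entry is the XOR of a constant and at most $K$ key bits. Two tables can be composed by multiplexers of depth $O(M)$ and size $2^{O(M)}$. Compose the at most $2^M$ tables along a balanced binary tree, and evaluate the result at $h_1$. This computes $f$ in depth $O(M^2)$ and size $2^{O(M)}$.

Now push negations to the inputs, arrange the gates in layers, and replace each AND or OR by two layers of NANDs. After padding, Lemma 2 applies with the same $d=O(M^2)$ and $\ell=O(M)$ for every $\kappa$. Thus all tests have the same nodes and conflicts, and we can lay out the phases before specifying the circuits. The width is $w=O(\log^3K)$, and there are $O(M^3w)$ nodes.

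### Blocks

For each conflict we create two *tasks*, one for each of its options. Every task is carried by an arm. Further arms serve as *fillers*. Going through the nodes of a test in order, we create the following blocks for each node.

**Look block.** If the node is an announcement, there is a block of one step. Its only arm is the announcing arm, which is allowed at this step and tosses its coin there, if it has one.

**Choice block.** Number the tasks of each option $o$ of the node by $1,\dots,\tau_o$. Note that $\tau_o\ge1$. The block has steps $(o,1),\dots,(o,\tau_o)$ for each $o$ in turn. It ends with one more step, which we denote by $(o,\tau_o+1)$ for every $o$.

Task $i$ of option $o$ is allowed at its *early* step $(o,i)$ and at its *late* step $(o,i+1)$. The block has one filler, which is allowed at all steps $(o,1)$. If the node is an announcement, the filler is the announcing arm, and it is allowed at $(o,1)$ only for the prescribed option $o$.

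**Conflict blocks.** There is a block for each conflict between an option of this node and an option of this or an earlier node. It has five steps: a *contested* step, then one *private* step for each of the two tasks, then two *spare* steps. Each task is allowed at the contested step, at its own private step and at the spare steps. Three fillers are allowed at all five steps.

In every block the number of arms equals the number of steps. These arms form the set $E_k$ of the block's phase. At the chase steps of phase $k$, all arms of $C_k$ are allowed. Every pull during a phase that has not been declared allowed is *forbidden*.

Let $B=O(M^3w^2)=O(K^3\log^9K)$ bound both the number of blocks and the number of tasks of a test. Set

$$\delta:=\frac1{8B},\qquad R:=\Big\lfloor\frac T{KB}\Big\rfloor\ge\frac T{2KB}.$$

We run $R$ tests one after another, placing their blocks in phases $p+1,\,2(p+1),\dots$. Each block accounts for $(p+1)\nu+O(w)\le K$ steps, so all tests fit into $T$ steps.

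### Assigning the Arms

A task *lives* from the beginning of its choice block to the end of its conflict block. Number the nodes of all tests consecutively. A task of node $i$ lives no longer than until the last block of node $i+w$.

The tasks of node $i$ and the still unspecified fillers of its blocks receive distinct arms. We choose them different from the arms assigned in this way to nodes $i-w,\dots,i-1$, and from the announcing arms of nodes $i,\dots,i+w$. This excludes only $O(w^2)$ arms.

Next choose $C_1,C_2,\dots$ in turn. The set $C_k$ must avoid $C_{k-1},\dots,C_{k-p}$. Consider also the last block in a phase $\le k$ and the first block in a phase $>k$, where they exist. The set $C_k$ must avoid the arms that belong to these blocks or carry a task living during one of them. Altogether this excludes at most $p\nu+O(w^2)\le K-\nu$ arms, so the choice is possible.

Now (1) holds. Moreover, during the life of a task, its arm is allowed only at the task's early, late, contested, private and spare steps.

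### Rewards

At the early step of a task, its arm tosses a uniform sign $\alpha\in\{-1,1\}$. At the late step it tosses $\beta\in\{0,1\}$ with $\Pr\{\beta=1\}=\delta$. Pulls have the following *payoffs*.

| Pull | Payoff |
|---|---|
| forbidden | $-3$ |
| task at its early step | $-1$ |
| task at its late step | $-(2-\delta)$ |
| task at its contested step | $1-\beta-2\beta/\delta$ |
| task at its private step | $2\alpha\beta/\delta$ |
| any other pull, including pulls after the last phase | $0$ |

The reward is $\frac12+\frac\delta4\cdot\text{payoff}$. It lies in $[0,1]$ and depends only on the state of the pulled arm.

The idea is that an early pull buys the knowledge of $\alpha$, and a late pull that of $\alpha$ and $\beta$, both at a fair price. A late pull earns back its price only if the arm gets the contested step whenever $\beta=0$. Two tasks of the same conflict cannot both get it.

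### The Markov Chains

Let the clock of each arm run from $1-K$ to $T$, with no tosses before step 1. After clock time $T$, the arm enters a resting state. At each step it leaves this state for clock time $1-K$ with probability $1/(8(T+K))$, and stays otherwise. The added states have reward $\frac12$.

The chains are finite, time-homogeneous, irreducible and aperiodic. From any state, the chain is at rest after $T+K$ steps with probability at least $7/8$. The same then holds under the stationary law, so the mixing time is at most $T+K\le2T$.

Finally, let $x$ be the state in which $n_j=j$ and $s_j$ has clock time $1-j$. From $x$, all clocks show $t$ at step $t\le T$.

## 7 Proofs

We begin with the upper bounds.

**Proof of the upper bound in Theorem 1.** After pulling $a$, run Algorithm 1 for the ghost of an optimal policy. Compared with the ghost, the learner loses at most $1$ at the first step and at each step of the first stage. She loses nothing afterwards. Lemma 1 gives $V_T(x)-Q_T(x,a)\le1+K\cdot K!$. ∎

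**Proof of Theorem 3.** We may assume $T\ge HN\ln N$, since otherwise the bound exceeds $T$. Then $1\le L_0\le T$. Hence $L\le2L_0$, and the number of episodes is $n\le2T/L$.

By Section 2, we may assume that the past filled in for the true candidate is the true past. Fix all randomness except the draws of Exp3. The reward that a candidate would collect in an episode is then a function of the earlier draws, so the guarantee for Exp3 applies.

By Lemma 1, in each episode the true candidate would collect in expectation at least the reward of its ghost minus $H$. This ghost has expected total reward $V_T(x)$. The regret is therefore at most

$$nH+L\sqrt{2nN\ln N}\le\frac{2TH}{L_0}+2\sqrt{2L_0TN\ln N}=(2+2\sqrt2)(HN\ln N)^{1/3}T^{2/3}.\qquad∎$$

We turn to the bandit of Section 6, started in $x$. It suffices to consider deterministic policies. The first lemma says that a learner who has fallen behind cannot make reliable claims.

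**Lemma 3.** *Consider a policy that is off track in phase 1. Let $\kappa>1$ be a phase, and let $\gamma$ be a bit determined by the pulls up to the end of this phase. The probability that all pulls of phase $\kappa$ lie in $A_\kappa$ and $\gamma$ equals the first bit of $\omega_\kappa$ is at most $5/8$.*

*Proof.* Suppose the learner has seen all relevant keys of a phase $k$ by its end. Then she pulled $j_\nu$ at the last chase step, hence $j_{\nu-1}$ at the step before, and so on. This uses up the chase steps, so she pulled every arm of $E_k$ during the block. Thus a learner who is off track has missed a relevant key.

Let $\mathcal F_k$ be generated by the learner's history up to the end of phase $k$, and by all tosses, past and future, other than the keys of phase $k$. It determines $h_k$, and hence whether she is off track in phase $k$. Given $\mathcal F_k$, the keys of phase $k$ that she has not seen are independent and uniform. So if she is off track, $h_{k+1}$ is conditionally uniform.

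For $1\le i\le p$, the word $\omega_{k+i}$ is the XOR of two terms. One is the word of $h_{k+1}$ with index $(k+i)\bmod p$. The other is determined by $\mathcal F_k$ and $\omega_{k+1},\dots,\omega_{k+i-1}$. The $p$ indices are distinct, which gives the first of the following two facts.

- (a) If she is off track in phase $k$, then $\omega_{k+1},\dots,\omega_{k+p}$ are independent and uniform given $\mathcal F_k$, as far as these phases exist.
- (b) Her pulls after phase $k$, up to and including her next pull in $A_k$, are determined by $\mathcal F_k$.

Fact (b) holds because $\mathcal F_k$ determines all states of the arms outside $A_k$.

Suppose she is off track in phase $k$ and on track in the next $p$ phases. By (1), she avoids $A_k$ during these phases. By (b), the $p$ words must then take values determined by $\mathcal F_k$. By (a), this has probability at most $2^{-M}$. There are at most $T\le2^M/8$ phases, so it happens for some $k$ with probability at most $1/8$.

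If it happens for no $k$, the last phase before $\kappa$ in which she is off track lies in $\{\kappa-p,\dots,\kappa-1\}$. For $k$ in this range, let $G_k$ be the event that $k$ is this last phase and that all pulls of phase $\kappa$ lie in $A_\kappa$. On $G_k$, she avoids $A_k$ in phases $k+1,\dots,\kappa$. By (b), both $G_k$ and the value of $\gamma$ on $G_k$ are determined by $\mathcal F_k$ and $\omega_{k+1},\dots,\omega_{\kappa-1}$. By (a), the probability that $G_k$ occurs and $\gamma$ is correct is $\Pr(G_k)/2$. The events $G_k$ are disjoint, so the total is at most $\frac18+\frac12$. ∎

We count each of the following as a *fault*:

- (F1) a forbidden pull;
- (F2) a task pulled at both its early and its late step;
- (F3) a task with $\beta=0$ that is pulled at its late step but not at its contested step.

**Lemma 4.** *For every policy, the expected total payoff in steps $1,\dots,T$ is at most minus the expected number of faults.*

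*Proof.* A pull of an arm that carries no living task has payoff $0$ if allowed and $-3$ if forbidden. It therefore suffices to prove the inequality for the pulls of one task's arm during the task's life.

Let $I_e$, $I_l$ and $I_c$ indicate pulls at the early, late and contested steps. Let $F$ count the forbidden pulls. Let $J_\alpha$ indicate that the arm is pulled at or after the early step and before the private step. Let $J_\beta$ indicate that it is pulled at or after the late step and before the contested step. Then

$$I_l\le J_\beta\le I_l+F,\qquad J_\alpha\le I_e+I_l-I_eI_l+F+(1-J_\beta)I_c. \tag{2}$$

A toss cannot influence the policy before it has been seen. So changing $(\alpha,\beta)$ does not change $J_\alpha$. If $J_\alpha=0$, it also does not change whether the arm is pulled at the private step, and such a pull has mean payoff zero. The expected payoff at the private step is thus at most

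$$\mathbb E\big[J_\alpha\cdot\mathbf 1\{\alpha=1\}\cdot2\beta/\delta\big]=\mathbb E[J_\alpha].$$

Likewise, changing $\beta$ does not change $J_\beta$, and if $J_\beta=0$ it does not change $I_c$. A contested pull with $J_\beta=0$ therefore has mean payoff $-1-\delta$. A contested pull with $J_\beta=1$ has payoff at most $1-\beta$. The expected payoff at the contested step is thus at most

$$(1-\delta)\,\mathbb E[J_\beta]-\mathbb E\big[J_\beta(1-\beta)(1-I_c)\big]-\mathbb E\big[(1-J_\beta)I_c\big].$$

The remaining pulls pay $-I_e-(2-\delta)I_l-3F$. Adding the three contributions and using (2), we find that the expected payoff of the task is at most

$$-\,\mathbb E\big[F+I_eI_l+I_l(1-\beta)(1-I_c)\big].$$

The three terms count the faults (F1), (F2) and (F3). ∎

Every policy defines a player of the tests. We say that it *selects* option $o$ of a node if it pulls the arm of task $\tau_o$ of $o$ at the last step of the choice block. If it pulls no such arm, it selects the first option by convention. The selection is made before any coin of a later node is tossed.

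**Lemma 5.** *Suppose no fault occurs in the phases from the first to the last block of a test, and all its tasks have $\beta=0$. Then the selected options win the test.*

*Proof.* Consider a choice block. The pull at its last step is allowed, so it is the late pull of task $\tau_o$ of the selected option $o$.

Suppose task $i>1$ of $o$ is pulled late. As (F2) does not occur, it is not pulled at step $(o,i)$. The only other arm allowed there is that of task $i-1$, which is therefore pulled late too. By induction, all tasks of $o$ are pulled late, and step $(o,1)$ goes to the filler. At an announcement, this is allowed only if $o$ is prescribed.

If two selected options were in conflict, both tasks of that conflict would be pulled late. Only one of them can be pulled at the contested step, so (F3) would occur. ∎

**Lemma 6.** *Some policy has expected total payoff $0$ in steps $1,\dots,T$.*

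*Proof.* The policy stays on track in every phase. It then sees all relevant keys and knows $h_k$ at the start of phase $k$. So it can make the correct claim in each test. The look blocks give it the information required in part 1 of Lemma 2, and it follows that winning strategy.

To select an option $o$, it pulls the tasks of $o$ late, all other tasks of the node early, and the filler at $(o,1)$.

In a conflict block, a task that was pulled late and has $\beta=0$ takes the contested step. There is at most one such task, because the selected options are free of conflicts. Any other task takes its private step if $\alpha=1$, and a spare step otherwise. The fillers take the three remaining steps.

In each block every arm is pulled exactly once, as being on track requires, and no pull is forbidden. Each option is selected before the tasks of its node toss $\alpha$ and $\beta$. So a task pulled early has expected payoff $-1+1=0$, and a task pulled late has expected payoff $-(2-\delta)+(1-\delta)+1=0$. ∎

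**Proof of Theorem 2.** Phase 1 has no block. Let $a$ be any arm other than the first arm in the ordering given by $\omega_1$. A policy that starts with $a$ is off track in phase 1.

Fix a test, and let $\kappa$ be the phase of its first block, where the claim is selected. If no fault occurs during the test, then by Lemma 5 one of the following holds.

- Some task has $\beta=1$. This has probability at most $B\delta=1/8$.
- The test is won with a false claim. By Lemma 2, this has probability at most $1/8$.
- The claim is correct and all pulls of phase $\kappa$ lie in $A_\kappa$. By Lemma 3, this has probability at most $5/8$.

So each test contains a fault with probability at least $1/8$. The tests occupy disjoint phases, so by Lemma 4 the expected payoff is at most $-R/8$. Comparing with Lemma 6 and converting payoffs to rewards, we get

$$V_T(x)-Q_T(x,a)\ge\frac\delta4\cdot\frac R8\ge\frac T{512\,KB^2}\ge\frac T{K^8}.$$

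At step $T+1$ all arms are at rest, whatever happened before. For a longer horizon, the optimal reward after step $T$ is therefore the same for all histories, and the cost is unchanged. ∎

Taking $T=\lfloor(c_0K/\log K)^K\rfloor$ gives the lower bound in Theorem 1 with $c=c_0/2$.

**Proof of Theorem 4.** Since $2^m>(\nu-1)!$, there are two values of $h_1$ whose orderings of $C_1$ begin with different arms. The string $h_1$ enters the definition of the bandit only as an input held by arm 1. By the last part of Lemma 2, the two bandits differ only in options prescribed by arm 1, and thus only in its rewards.

An algorithm's first pull has the same law in both bandits. In one of them it is wrong with probability at least $1/2$. After a first pull $a$, no algorithm earns more than $Q_T(x,a)$ in expectation. The claim follows from Theorem 2. ∎

## 8 Extensions and Outlook

**Smaller or faster arms.** Our hard arms store their entire past, and they forget it only at the end of the construction. We do not know whether a cost exponential in $K$ is possible with only $2^{\mathrm{poly}(K)}$ states per arm, or with mixing times polynomial in $K$.

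**Sharper bounds.** The two estimates for $\log\Gamma(K)$ agree in the leading term and differ by $O(K\log\log K)$. The lower bound loses this amount because (1) keeps most arms idle in each phase. For learning, Remark 1 determines the horizon needed in the worst case up to a factor $K^{o(K)}$. It leaves open whether the exponent $2/3$ in Theorem 3 is best possible for fixed $K$.

**Hidden states.** Algorithm 1 relies on a pull making all earlier observations of the arm redundant. This fails when the state is observed with noise, since a missed observation may then never be recovered. The lower bound carries over to that larger class, but our proof of the upper bound does not.

## A Proof of Lemma 2

We describe a protocol between the player and a verifier, and then turn it into a test. The protocol follows [7, 10] with two changes. The arms remember all coins, so the verifier stores only a constant number of field elements. Also, an arm cannot be told where to evaluate its input, so the last stage moves each evaluation to a point chosen by that arm.

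**Notation.** Let $\mathbb F$ be the smallest field of characteristic two with

$$|\mathbb F|\ge8\big(d(4\ell+1)+2K\ell\big).$$

Its elements are strings of $b=\log|\mathbb F|$ bits. All coins are uniform in $\mathbb F$.

Write layer $i$ as a function $W_i:\{0,1\}^\ell\to\{0,1\}$. Then $W_i(g)=1-W_{i-1}(g')W_{i-1}(g'')$, where $g'$ and $g''$ are the predecessors of $g$. For $u\in\mathbb F^\ell$ and a function $W$ on $\{0,1\}^\ell$, put

$$\chi_u(g):=\prod_{k=1}^\ell\big(u_kg_k+(1-u_k)(1-g_k)\big),\qquad\widetilde W(u):=\sum_g\chi_u(g)W(g).$$

The polynomial $\widetilde W$ has degree at most one in each variable and agrees with $W$ on $\{0,1\}^\ell$.

**Start.** The verifier stores the claim in a register $v$. Each arm then announces the constant $0$. This shows all inputs to the player of part 1. Let $\lambda_d$ be the indicator function of the output entry.

**Descending through the Layers.** The following is done for $i=d,\dots,1$. At this point the correct value of $v$ is $\sum_g\lambda_i(g)W_i(g)$, where $\lambda_i$ is known to arm 1. This equals the sum over $(u,u')\in\{0,1\}^{2\ell}$ of

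$$G(u,u'):=\Phi(u,u')\big(1-\widetilde W_{i-1}(u)\widetilde W_{i-1}(u')\big),\qquad\Phi(u,u'):=\sum_g\lambda_i(g)\chi_u(g')\chi_{u'}(g'').$$

The polynomial $G$ has degree at most two in each variable.

1. For $k=1,\dots,2\ell$, the player writes a polynomial $\varphi$ of degree at most two. The correct one is
$$\sum_{\xi\in\{0,1\}^{2\ell-k}}G(z_1,\dots,z_{k-1},\,\cdot\,,\xi).$$
The verifier checks that $\varphi(0)+\varphi(1)=v$. Arm 1 announces a coin $z_k$, and the verifier sets $v:=\varphi(z_k)$.
2. Let $(u,u'):=(z_1,\dots,z_{2\ell})$. The player writes $y$ and $y'$, whose correct values are $\widetilde W_{i-1}(u)$ and $\widetilde W_{i-1}(u')$. Arm 1 announces $\Phi(u,u')$, which depends only on the wiring and its own coins. The verifier checks that $v=\Phi(u,u')(1-yy')$.
3. If $i>1$, arm 1 announces a coin $\theta$. The verifier sets $v:=y+\theta y'$, and we put $\lambda_{i-1}:=\chi_u+\theta\chi_{u'}$.

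**Checking the Inputs.** It remains to check that $y=\widetilde W_0(u)$ and $y'=\widetilde W_0(u')$. We describe the first check, and the second is the same.

Write $W_0=\sum_jW^j$, where $W^j$ agrees with $W_0$ on the inputs held by arm $j$ and vanishes elsewhere. For $j=1,\dots,K$:

1. The player writes a new value $v$, whose correct value is $\widetilde W^j(u)$. The verifier adds it to a running sum.
2. For $k=1,\dots,\ell$, the player writes a polynomial $\varphi$ of degree at most one. The correct one is
$$\widetilde W^j(\zeta_1,\dots,\zeta_{k-1},\,\cdot\,,u_{k+1},\dots,u_\ell).$$
Arm 1 announces $u_k$ again, and the verifier checks that $\varphi(u_k)=v$. Arm $j$ announces a coin $\zeta_k$, and the verifier sets $v:=\varphi(\zeta_k)$.
3. Arm $j$ announces $\widetilde W^j(\zeta_1,\dots,\zeta_\ell)$, which depends only on its own inputs and coins. The verifier checks that it equals $v$.

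Finally, the verifier checks that the running sum equals $y$.

**Completeness and Soundness.** Everything the player writes has a correct value, determined by the inputs and the earlier coins. A player who knows these and claims $f$ can write correct values throughout, and then all checks pass.

Each fresh coin is substituted into a polynomial fixed before it is tossed, namely $\varphi$ or $\theta\mapsto y+\theta y'$. Call the coin *lucky* if this polynomial is incorrect but takes the correct value at the coin. This has probability at most $2/|\mathbb F|$ for the coins $z_k$, and at most $1/|\mathbb F|$ for the others. By the choice of $\mathbb F$, some coin is lucky with probability at most $1/8$.

Suppose the claim is false, no coin is lucky, and all checks pass. An incorrect $v$ forces an incorrect $\varphi$ or an incorrect pair $(y,y')$, since the correct one would fail the check. This in turn produces an incorrect $v$. Hence $y$ or $y'$ is incorrect after the last layer. One of the $K$ values that sum to it is then incorrect too. This error persists until the comparison with the value announced by the corresponding arm, and that check fails. This is a contradiction, so a false claim is accepted with probability at most $1/8$.

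**From the Protocol to a Test.** The verifier stores $O(1)$ field elements and a flag recording whether all checks have passed. It performs a fixed sequence of $O(\ell(d+K))$ steps, each with $O(1)$ field operations. Every bit of a product in $\mathbb F$ is a bilinear form in the bits of the factors. So each step is computed by a Boolean circuit with $O(b^3)$ gates of fan-in two. This circuit maps the old memory and the newly written or announced bits to a fresh copy of the memory.

Concatenate these circuits. In the order of the protocol, create a node with options $0,1$ for each written or announced bit. For each gate, create a node whose options are the four rows of its truth table. A coin is tossed at the node announcing its first bit. End with an announcement by arm 1 that prescribes the value $1$ for the wire carrying the flag.

Two options are in conflict if they belong to the same node or give different values to the same wire. All nodes touching a wire lie within two consecutive steps, so the width is $w=O(b^3)$, and there are $O(\ell(d+K)w)$ nodes.

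A selection wins exactly when it describes the verifier's computation on the written bits and the prescribed announcements, and this computation accepts. Parts 1 and 2 of the lemma follow. The verifier's steps depend only on $K$, $d$ and $\ell$, and each announced value depends only on the wiring and on the announcing arm's inputs and coins. This gives the last assertion. ∎
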